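# Simultaneous confidence bands after model reduction for sparse longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands (SCBs) are often used to simplify a varying coefficient model: a coefficient whose band contains zero, or a fitted polynomial, is replaced by that curve. We study the band for a remaining coefficient after this step. The setting is undersmoothed local linear estimation from sparse longitudinal data, with i.i.d. visit times and arbitrary dependence within subjects. The worst-case coverage of the refitted band has a sharp threshold in an $\ell_1$ norm $\kappa$ of standardized omitted-variable slopes. For $\kappa<1$ we find its exact limit, and a fixed change of nominal level restores uniform validity. For $\kappa>1$ no such change does. With one screened coefficient and homoscedastic errors the threshold is $r^2=1/2$, where $r$ is the correlation of the two estimates. We then construct a band that is uniformly valid for every $\kappa$. When one coefficient has been removed, its width relative to the full-model band tends to $\sqrt{1-r^2}$ if $r^2\le 1/2$, and to $1/(2|r|)$ otherwise. For independent Gaussian errors and bandwidths that are not too small, we compare it with all bands covering the kernel-smoothed coefficient over a Lipschitz ball. The constants are optimal when $r^2\le1/2$ or $r^2\ge2/3$, and within 1.1% of optimal in between.

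**Keywords:** detection boundary; maximum deviation; post-selection inference; simultaneous confidence band; sparse longitudinal data; varying coefficient model

## 1. Introduction

In many longitudinal studies each subject is seen only a few times, and the visits of different subjects do not line up. A standard model for such data is

$$Y(t)=X(t)^T\beta(t)+\varepsilon(t),\qquad E\{X(t)\varepsilon(t)\}=0, \tag{1.1}$$

with $\beta=(\beta_1,\dots,\beta_p)^T$. Cao, Liu and Zhou [7] obtained SCBs for this model from a Gumbel limit for the local linear estimator. In their analysis of the Chicago Health and Aging Project, they compare the bands with fitted constants and lines. They delete gender, declare the intercept and the education effect constant, and reach a smaller model in which only the race effect varies with age. The natural next step is to redraw the band for race in that model. Is the new band valid? If not, can the reduction still be used to obtain a narrower valid band?

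We ask for validity that is uniform in the unknown coefficients:

$$\liminf_{n\to\infty}\ \inf_\beta P_\beta\{L(t)\le\beta_1(t)\le U(t)\ \text{for all } t\}\ge1-\alpha .$$

The finite-dimensional theory is discouraging. An interval computed after a preliminary test can undercover badly, even in large samples [17, 20], and a uniformly valid interval recovers only part of the gain promised by a correct restriction [2, 16]. The reason is that a nuisance coefficient of one or two standard errors is often missed by the test and still biases the reduced fit.

In this paper we show that bands behave differently. We work with i.i.d. visit times and an undersmoothing bandwidth, and obtain three results.

First, the refitted band undergoes a phase transition (Theorem 1). Suppose, for illustration, that one coefficient is screened, the errors are homoscedastic, and the two estimates have constant correlation $r$. Let both bands have level 95%. As $r^2$ increases to $1/2$, the limiting worst-case coverage decreases from 0.95 to 0.724. For every $r^2>1/2$ it equals 0.0475. Below the threshold the loss is removed by a change of nominal level, which does not affect the width to first order. Thus the full gain from the reduced model is available with uniform validity.

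Second, a band centred at a suitably shrunken estimate is uniformly valid on both sides of the threshold (Theorem 2). It is asymptotically narrower than the full-model band wherever the estimate of a removed coefficient is correlated with that of the target.

Third, for one screened coefficient and independent Gaussian errors, we bound from below the width of every band that is valid for the smoothed coefficient over a Lipschitz ball (Theorem 3). If the bandwidth is not too small, the bound matches Theorem 2 for $r^2\notin(1/2,2/3)$ and is within 1.1% of it otherwise.

The mechanism is that undetected bias and extreme noise do not occur at the same time. Extreme noise is rare, so it meets a large bias only if that bias is present at many times. The screening band then detects the bias. Lemma 5 makes this precise: if a coefficient passes its test, the standardized bias and the standardized noise add up to essentially one critical value, rather than two.

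SCBs based on maximum deviations go back to Bickel and Rosenblatt [5]. They were developed for varying coefficients in [12, 25] and for sparse longitudinal data in [7, 14, 22, 24]. Cai and Hu [6] treat mean functions from sparse to dense designs. These papers fix the model in advance, and we know of no coverage result for a band redrawn after a band-based reduction. The closest work is parametric. Kabaila and Leeb [17] compute minimal coverage after a preliminary test, and Kabaila and Mainzer [18] separate the effect of choosing a wrong model from that of reusing the data. Shrinkage between a restricted and an unrestricted estimate is studied in [1, 4]. The intervals of [3] cover a target that depends on the selected model, whereas ours is fixed. We borrow the trade-off between variance and worst-case bias from [2, 10], smoothed targets from [8], and lower bounds by testing from [13, 21]. Our condition $\kappa<1$ resembles the irrepresentable condition for the lasso [23].

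Section 2 states the results and Section 3 discusses their use. Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Theory and methods

Subject $i=1,\dots,n$ is seen at times $t_{i1},\dots,t_{im_i}$, and $Y_{ij}=X_{ij}^T\beta(t_{ij})+\varepsilon_{ij}$. Put $N=\sum_i m_i$ and $\bar m=\max_i m_i$. The local linear estimator $(\hat\beta(t),\hat\beta'(t))$ minimizes

$$\sum_{i,j}\big[Y_{ij}-X_{ij}^T\{b_0+b_1(t_{ij}-t)\}\big]^2K\{(t_{ij}-t)/h\}$$

over $(b_0,b_1)$. Bands are drawn on $[0,1]$, which lies in the interior of a compact interval $\mathcal T$. Fix $L>0$. Let $\mathcal B_1$ consist of the functions $\beta$ on $\mathcal T$ with supremum norm and Lipschitz constant at most $L$. Let $\mathcal B_2\subset\mathcal B_1$ consist of those that also satisfy $|\beta''|\le L$. We impose the following conditions.

- **(A1)** Subjects are independent, and the $t_{ij}$ are i.i.d. with density $f$ on $\mathcal T$. Given the visit times, $(X_{ij},\varepsilon_{ij})$ has law $Q_{t_{ij}}$, for a fixed family $\{Q_t\}$ with expectations $E_t$. We have $E_t(X\varepsilon)=0$ and $\sup_tE_t(|X|^2+|X||\varepsilon|)^q<\infty$ for some $q>2$. The joint law of times, covariates and errors does not depend on $\beta$.
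- **(A2)** $f(t)$, $\Sigma(t)=E_t(XX^T)$ and $\Xi(t)=E_t(\varepsilon^2XX^T)$ are Lipschitz on $\mathcal T$. Moreover, $f$ is positive and both matrices are positive definite.
- **(A3)** $K$ is an even probability density, Lipschitz on $\mathbb R$ and supported on $[-1,1]$.
- **(A4)** $Nh^5\log N\to0$, and $\bar mh+\bar mN^{1/q}(Nh)^{-1/2}=O(N^{-\eta})$ for some $\eta>0$.
- **(A5)** Estimates $\hat f,\hat\Sigma,\hat\Xi$ are available with errors $o_P(1/\log N)$, uniformly in $t\in[0,1]$ and $\beta\in\mathcal B_1$.

Condition (A1) leaves the dependence within a subject unrestricted and lets the errors depend on the covariates. Condition (A4) combines undersmoothing and sparsity. It holds, for example, when $\bar m$ is bounded, $h=N^{-1/4}$ and $q>8/3$. Section 3 gives estimates satisfying (A5).

Let $\lambda_K=\int K^2$ and $\lambda_2=\int (K')^2/\lambda_K$. The asymptotic covariance of $\hat\beta(t)$ is

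$$\Omega(t)=\frac{\lambda_K}{Nhf(t)}\Sigma(t)^{-1}\Xi(t)\Sigma(t)^{-1}.$$

Write $\sigma_k=\Omega_{kk}^{1/2}$, and let $R$ be the correlation matrix of $\Omega$. Hats on these quantities denote plug-in estimates. The full-model band of [7] is $\hat\beta_k\pm u_\alpha\hat\sigma_k$, where

$$u=(2\log h^{-1})^{1/2},\qquad \tau=-\log(1-\alpha),\qquad u_\alpha=u+\frac1u\log\frac{\sqrt{\lambda_2}}{\pi\tau}.$$

Our results are unchanged if critical values are perturbed by $o_P(1/u)$.

The target is $\beta_1$, and the coefficients indexed by a nonempty set $J\subset\{2,\dots,p\}$ are screened. For $k\in J$, let $\mathcal L_k$ be $\{0\}$ or the space of polynomials up to a given degree. Let $\hat g_k$ be the $L^2[0,1]$ projection of $\hat\beta_k$ on $\mathcal L_k$. For a critical value $w$, the set of coefficients to be simplified is

$$\hat S=\{k\in J:\ |\hat\beta_k-\hat g_k|\le w\hat\sigma_k\text{ on }[0,1]\}. \tag{2.1}$$

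For $S\subset J$, put $U=\{1,\dots,p\}\setminus S$. Let $\hat\beta_1^S$ be the local linear estimate of $\beta_1$ from regressing $Y_{ij}-\sum_{k\in S}X_{ij}^{(k)}\hat g_k(t_{ij})$ on the covariates in $U$. Its nominal variance is

$$s_S^2=\frac{\lambda_K}{Nhf}\,[\Sigma_{UU}^{-1}\Xi_{UU}\Sigma_{UU}^{-1}]_{11},$$

and the *refitted band* is

$$\hat\beta_1^{\hat S}(t)\pm u_\alpha\hat s_{\hat S}(t). \tag{2.2}$$

Let $(\gamma_{S,k})_{k\in S}$ be the first row of $\Sigma_{UU}^{-1}\Sigma_{US}$. Define

$$c_{S,k}(t)=\frac{\gamma_{S,k}(t)\sigma_k(t)}{s_S(t)},\qquad \kappa=\max_{S\subset J}\ \sup_{0\le t\le1}\ \sum_{k\in S}|c_{S,k}(t)|. \tag{2.3}$$

Thus omitting one standard error of $\beta_k$ biases the reduced fit by $c_{S,k}$ of its own standard errors. These quantities do not depend on $n$. If $J=\{2\}$ and the errors are homoscedastic, meaning that $\Xi(t)$ is proportional to $\Sigma(t)$, then $|c_{\{2\},2}|=|r|/\sqrt{1-r^2}$ with $r=R_{12}$. In that case $\kappa<1$ means $\sup_tr^2(t)<1/2$.

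Let the screening bands have level $1-\alpha_0$, and put $\tau_0=-\log(1-\alpha_0)$. For a bounded measurable $x:[0,1]\to\mathbb R^J$, set $p_k=\exp(-\tau_0\int_0^1\cosh x_k\,dt)$ and

$$\Psi(x)=\sum_{S\subset J}\ \prod_{k\in S}p_k\prod_{k\in J\setminus S}(1-p_k)\ \exp\Big\{-\tau\int_0^1\cosh(c_S^Tx_S)\,dt\Big\}. \tag{2.4}$$

Write $\Psi^*=\inf_x\Psi(x)$.

**Theorem 1.** *Assume (A1)–(A5) and take $w=u_{\alpha_0}$. Let $\mathrm{CP}_n$ be the infimum over $\beta\in\mathcal B_2$ of the probability that (2.2) contains $\beta_1$ on $[0,1]$.*

*(i) If $\kappa<1$, then*

$$\lim_{n\to\infty}\mathrm{CP}_n=\Psi^*\ \ge\ 1-\tau\Big(1+\frac{|J|}{e\,\tau_0}\Big).$$

*(ii) If $\kappa>1$, then $\limsup_n\mathrm{CP}_n\le1-(1-\alpha_0)^{|J|}$ for every $\alpha\in(0,1)$. If in addition $|J|=1$, then $\mathrm{CP}_n\to\alpha_0(1-\alpha)$.*

The limits involve neither $L$ nor the dependence within subjects. The product form of (2.4) says that selection and coverage are asymptotically independent, even if the errors are heteroscedastic. In the terms of [18], the loss comes entirely from choosing a wrong model.

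**Corollary 1.** *Under the conditions of Theorem 1, let $J=\{2\}$ and $|c_{\{2\},2}(t)|\equiv\kappa<1$. Then*

$$\lim_{n\to\infty}\mathrm{CP}_n=1-\alpha-\max_{z\ge0}\,(1-\alpha_0)^{\cosh z}\big\{1-\alpha-(1-\alpha)^{\cosh\kappa z}\big\}. \tag{2.5}$$

*If $|c_{\{2\},2}|$ is not constant and $\kappa<1$, the right side is a lower bound for the limit.*

We next construct a band that needs no condition on $\kappa$. For $S\subset J$, define

$$\omega_S(t)=\min_{v\in\mathbb R^S}\ \max\Big\{\big(1-2v^TR_{S1}(t)+v^TR_{SS}(t)v\big)^{1/2},\ \sum_{k\in S}|v_k|\Big\}, \tag{2.6}$$

with $\omega_\emptyset=1$. Let $\hat\omega_S(t)$ and $\hat v(t)$ be the minimum and a minimizer when $R$ is replaced by $\hat R$. Choose $a_n\to\infty$ with $a_n=o(u)$. If $\hat S=\emptyset$, report the full-model band. Otherwise, using $S=\hat S$, report

$$\hat\beta_1-\hat\sigma_1\sum_{k\in\hat S}\hat v_k\frac{\hat\beta_k-\hat g_k}{\hat\sigma_k}\ \pm\ \hat\omega_{\hat S}\,\hat\sigma_1\,(w+a_n). \tag{2.7}$$

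We call this procedure the *shrunken band*. The first entry in (2.6) measures its noise, and the second its sensitivity to undetected bias. They enter through their maximum, not their sum. Let $\bar\beta(t)=\int K(s)\beta(t+hs)\,ds$ be the smoothed coefficient.

**Theorem 2.** *Assume (A1)–(A5) and $w/u\to1$.*

*(i) The shrunken band contains $\bar\beta_1$ on $[0,1]$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal B_1$. The same holds for $\beta_1$, uniformly over $\mathcal B_2$.*

*(ii) Its half-width is $\{1+o_P(1)\}\,\omega_{\hat S}(t)\,u\sigma_1(t)$, uniformly in $t$. Here $1/2\le\omega_S\le1$, and $\omega_S(t)<1$ unless $R_{S1}(t)=0$. For a single index, $\omega_{\{k\}}=W(R_{1k})$, where*

$$W(r)=\begin{cases}\sqrt{1-r^2},& r^2\le1/2,\\ 1/(2|r|),& r^2>1/2.\end{cases}$$

*(iii) If $\beta_k\in\mathcal L_k$, then $P(k\in\hat S)$ tends to $1-\alpha_0$ when $w=u_{\alpha_0}$, and to $1$ when $u(w-u)\to\infty$.*

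To ask whether $W$ can be improved, we must hold the resolution fixed, since a larger bandwidth also narrows a band. We therefore allow all bands with the first coverage property in Theorem 2(i). Define

$$W_-(r)=\begin{cases}\max\Big\{\sqrt{1-r^2},\ \dfrac{\sqrt{2-r^2}+\sqrt{1-r^2}}{\sqrt8}\Big\},& r^2\le2/3,\\[4pt] 1/(2|r|),& r^2>2/3.\end{cases}$$

**Theorem 3.** *Assume (A1)–(A4) and $Nh^3/\log N\to\infty$. Suppose the $\varepsilon_{ij}$ are i.i.d. $N(0,1)$ and independent of the times and covariates. Let $[L_n,U_n]$ be any band that contains $\bar\beta_1$ on $[0,1]$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal B_1$. Then, for every nondegenerate interval $I\subset[0,1]$, every $t_0\in I$ and every $\epsilon>0$,*

$$\limsup_{n\to\infty}\ \inf_{\beta\in\mathcal B_1,\ \beta_2\equiv0}P_\beta\Big\{\sup_{t\in I}\frac{U_n(t)-L_n(t)}{2u\sigma_1(t)}\le W_-\{R_{12}(t_0)\}-\epsilon\Big\}\le\alpha .$$

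*Moreover, $W_-(r)=W(r)$ for $r^2\notin(1/2,2/3)$, and $W/W_-<1.011$ everywhere.*

In particular, the width $\sqrt{1-r^2}$ available to an analyst who knows that $\beta_2\equiv0$ is attainable for $r^2\le1/2$. It is unattainable, in the sense of Theorem 3, for $r^2>(7-4\sqrt2)/(8-4\sqrt2)\approx0.573$.

## 3. Practical implementation

Take $\hat f(t)=(Nh)^{-1}\sum K\{(t_{ij}-t)/h\}$. Let $\hat\Sigma(t)$ and $\hat\Xi(t)$ be the kernel-weighted averages of $X_{ij}X_{ij}^T$ and $\{Y_{ij}-X_{ij}^T\hat\beta(t)\}^2X_{ij}X_{ij}^T$. Suppose the moment bound in (A1) also holds for $|X|^4+\varepsilon^2|X|^2$. By Lemmas 1 and 3, all three errors are then $O_P\{h+u(Nh)^{-1/2}\}$, so (A5) holds. The same estimates give a consistent estimate of $\kappa$.

If $\kappa<1$, one may keep (2.2) and lower $\alpha$ until the limit in Theorem 1 reaches the desired coverage. This multiplies the width by $1+O(1/\log N)$. For example, in the homoscedastic case with $|r|\equiv0.5$ and 95% screening, (2.5) shows that a nominal level of 97.7% gives limiting coverage of at least 95%.

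If $\kappa\ge1$, one can use (2.7). Problem (2.6) is convex. With one removed coefficient, the minimizer is $v=r$ for $r^2\le1/2$ and $v=1/(2r)$ otherwise.

**Table 1.** Limits for one screened coefficient, homoscedastic errors, constant $r$ and $\alpha=\alpha_0=0.05$. Widths are relative to the full-model band and apply when the coefficient is removed.

| $\lvert r\rvert$ | 0.3 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| Worst-case coverage of (2.2) | 0.936 | 0.894 | 0.843 | 0.735 | 0.0475 | 0.0475 |
| Width of (2.2) | 0.954 | 0.866 | 0.800 | 0.714 | 0.600 | 0.436 |
| Width of (2.7) | 0.954 | 0.866 | 0.800 | 0.714 | 0.625 | 0.556 |

The entries are evaluations of the limit formulas, not simulation results.

## 4. Concluding remarks

For bands, unlike single intervals, a model reduction can deliver its full first-order gain without loss of uniform validity. Our results are asymptotic in $u$, which grows slowly. In moderate samples the term $a_n$ in (2.7) may absorb much of the gain, and we have not studied finite-sample calibration.

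Several cases remain open. We do not determine the coverage of (2.2) at $\kappa=1$, or its exact limit when $\kappa>1$ and several coefficients are screened. Theorem 3 concerns one screened coefficient and the smoothed target, and it leaves a gap of up to 1.1% for $1/2<r^2<2/3$.

## Appendix: Proofs of theorems

Stochastic orders are uniform in $t\in[0,1]$, with constants that do not depend on $\beta\in\mathcal B_1$. Condition (A4) gives $u^2\asymp\log N$. We first reduce all probabilities to a Gaussian model.

**Lemma 1.** *Let $\xi_{ij}=\xi(X_{ij},\varepsilon_{ij})$ with $\sup_tE_t|\xi|^q<\infty$. Let $\psi(s,t)$ be bounded by $C$, vanish for $|s-t|>h$, and be Lipschitz in $t$ with constant $C/h$. Then, with constants not otherwise depending on $\psi$,*

$$\sup_t\Big|\sum_{i,j}\big[\xi_{ij}\psi(t_{ij},t)-E\{\xi_{ij}\psi(t_{ij},t)\}\big]\Big|=O_P(u\sqrt{Nh}).$$

**Proof.** Divide the sum by $\sqrt{Nh}$ and truncate $\xi_{ij}$ at $T=N^{1/q+\eta/2}$. With probability tending to one no term is altered. The mean changes by $O(\sqrt{Nh}\,T^{1-q})=O(N^{-\eta/2})$.

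The subjects now contribute independent terms of size $O(\bar mT/\sqrt{Nh})=O(N^{-\eta/2})$. Before normalization, a single visit has second moment $O(h)$. Two visits of one subject have cross moment $O(h^2)$, by the Cauchy–Schwarz inequality given the times. Hence the total variance is $O(1+\bar mh)=O(1)$.

Apply Bernstein's inequality on a grid of mesh $N^{-4}$. Between grid points the truncated, normalized sum changes by $O(N^{-2})$. □

Define

$$V_n(t)=\{\lambda_KNhf(t)\}^{-1/2}\,\Xi(t)^{-1/2}\sum_{i,j}X_{ij}\varepsilon_{ij}K\{(t_{ij}-t)/h\}.$$

Let $G(s)=\lambda_K^{-1/2}\int K(s-s')\,d\mathbb W(s')$, where $\mathbb W$ is a $p$-dimensional Brownian motion, and put $V(t)=G(t/h)$. The components of $G$ are independent and stationary, with covariance function $\varrho(s)=1-\lambda_2s^2/2+o(s^2)$. We have $0\le\varrho(s)<1$ for $s\ne0$. Restrictions of $G$ to sets at distance at least 2 are independent.

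The paths of $G$ are absolutely continuous, and $G(s)$ is independent of $G'(s)$. For $z\ge1$, the indicator of $\{\sup_{[0,1]}|G|>z\}$ is at most

$$1\{|G(0)|>z-1/z\}+z\int_0^11\{|G(s)|>z-1/z\}\,|G'(s)|\,ds .$$

Taking expectations gives

$$P\Big(\sup_{[0,1]}|G|>z\Big)\le C(1+z)^pe^{-z^2/2},\qquad z\ge0. \tag{A.1}$$

**Lemma 2.** *For a deterministic extended-real function $b$ on $\mathbb S^{p-1}\times[0,1]$, let $E_b(V)$ be the event that $e^TV(t)\le b(e,t)$ for all $e,t$. If $\epsilon_n=o(1/u)$, then*

$$\sup_b\big|P\{E_{b+\epsilon_n}(V_n)\}-P\{E_b(V)\}\big|\to0 .$$

**Proof.** We use Proposition 2.1, Remark 4.1 and Lemma A.1 of [9]. They apply to vectors of dimension $d$ whose coordinate variances are bounded below, and give the following bounds uniformly over rectangles.

- A sum of $n$ independent centred vectors, with coordinates bounded by $\zeta$ and bounded total variances, differs from its Gaussian analogue by at most $C\{\zeta^2\log^7(dn)\}^{1/6}$.
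- Centred Gaussian vectors whose covariances differ entrywise by at most $\zeta$ differ by at most $C\zeta^{1/3}\log^{2/3}d$.
- Shifting all faces of a rectangle by $\zeta$ changes its Gaussian probability by at most $C\zeta\sqrt{\log d}$.

Truncate and centre $X_{ij}\varepsilon_{ij}$ as in Lemma 1. The moment calculation there, together with (A2), gives

$$\operatorname{Cov}\{V_n(t),V_n(t')\}=\varrho\{(t-t')/h\}I_p+O(\bar mh). \tag{A.2}$$

Truncation adds an error $O(T^{2-q})$.

Partition $\mathbb S^{p-1}\times[0,1]$ into $d=N^{O(1)}$ sets of diameter $N^{-4}$, and choose a point in each. Both $e^TV_n(t)$ and $e^TV(t)$ oscillate by $O_P(N^{-1})$ on these sets. For $V$ this follows from $\int_0^{1/h}|G'|^2=O_P(1/h)$. Replace $b$ on each set by its infimum. With probability tending to one, each of the two events lies between two rectangle events whose faces are $o(1/u)$ apart. The three bounds complete the proof. □

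Let $e_k(t)$ be the unit vector along the $k$th row of $\Sigma^{-1}\Xi^{1/2}$, so that $e_k^Te_l=R_{kl}$. Put

$$e^S=\Big(\sigma_1e_1+\sum_{k\in S}\gamma_{S,k}\sigma_ke_k\Big)\Big/s_S .$$

This is a unit vector, because $(I,\ \Sigma_{UU}^{-1}\Sigma_{US})\Sigma^{-1}=(\Sigma_{UU}^{-1},\ 0)$ when the indices in $U$ are listed first. All these vectors are Lipschitz in $t$. Since $e_1,\dots,e_p$ are linearly independent, no two of $e^S$ and $e_k$, $k\in J$, are parallel, for any fixed $S$. Finally, let $g_k$ be the projection of $\bar\beta_k$ on $\mathcal L_k$, and put $\delta_k=(\bar\beta_k-g_k)/\sigma_k$.

**Lemma 3.** *We have $(\hat\beta_k-\bar\beta_k)/\sigma_k=e_k^TV_n+o_P(1/u)$ for all $k$, and $(\hat g_k-g_k)/\sigma_k=o_P(1/u)$ for $k\in J$. If $w=O(u)$, then on the event $S\subset\hat S$,*

$$(\hat\beta_1^S-\bar\beta_1)/s_S=(e^S)^TV_n+c_S^T\delta_S+o_P(1/u).$$

**Proof.** Put $K_l(s)=s^lK(s)$ and $\Delta=h+u(Nh)^{-1/2}$. By (A4), $\Delta^2=o(\sigma_k/u)$. Let $\mathbf S_n(t)$ have blocks $(Nh)^{-1}\sum X_{ij}X_{ij}^TK_{l+l'}\{(t_{ij}-t)/h\}$ for $l,l'\in\{0,1\}$. Lemma 1 gives

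$$\mathbf S_n=f\operatorname{diag}\Big(\Sigma,\ \Sigma\int K_2\Big)+O_P(\Delta).$$

By the normal equations, $\mathbf S_n$ maps $(\hat\beta(t)-\beta(t),h\hat\beta'(t))$ to the vector with blocks

$$(Nh)^{-1}\sum_{i,j}X_{ij}\big[\varepsilon_{ij}+X_{ij}^T\{\beta(t_{ij})-\beta(t)\}\big]K_l\{(t_{ij}-t)/h\},\qquad l=0,1 .$$

The part involving $\varepsilon_{ij}$ is $O_P(\Delta)$. For the other part, apply Lemma 1 with $\psi(s,t)=K_l\{(s-t)/h\}\{\beta_k(s)-\beta_k(t)\}/h$. That part equals

$$f\Sigma\int K_l(s)\{\beta(t+hs)-\beta(t)\}\,ds+O_P(h\Delta).$$

Inverting $\mathbf S_n$ proves the first claim and shows that $h\hat\beta'=O_P(\Delta)$.

By (A.2), the integral of $e_k^TV_n$ against a fixed bounded function has variance $O(\bar mh)$. This proves the second claim.

For the third, fit the full model to $Y_{ij}-\sum_{k\in S}X_{ij}^{(k)}\hat g_k(t_{ij})$. By Taylor expansion, this subtracts $(\hat g_k,h\hat g_k')$ from the $k$th level and scaled slope for $k\in S$, with an overall error $O_P(h^2)$. On $\{S\subset\hat S\}$ the resulting coordinates in $S$ are $O_P(\Delta)$. The reduced fit equals the coordinates in $U$ plus $\mathbf S_{n,UU}^{-1}\mathbf S_{n,US}$ times those in $S$. Therefore

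$$\hat\beta_1^S=\hat\beta_1+\sum_{k\in S}\gamma_{S,k}(\hat\beta_k-\hat g_k)+O_P(\Delta^2),$$

which gives the claim. □

On $\mathcal B_2$ we have $\bar\beta_1-\beta_1=O(h^2)=o(\sigma_1/u)$, so the two targets are interchangeable there. Define the Gaussian events

$$A_k=\{|e_k^TV+\delta_k|\le w\text{ on }[0,1]\},\qquad C_S=\{|(e^S)^TV+c_S^T\delta_S|\le u_\alpha\text{ on }[0,1]\}.$$

Intersections of these events have the form $E_b(V)$. By (A5), Lemmas 2 and 3, and inclusion–exclusion, the coverage of (2.2) is, uniformly over $\mathcal B_2$,

$$\sum_{S\subset J}P\Big(C_S\cap\bigcap_{k\in S}A_k\cap\bigcap_{k\in J\setminus S}A_k^c\Big)+o(1). \tag{A.3}$$

We say that one of these events holds on a set if its inequality holds at all times in that set.

### A.1. Proof of Theorem 1

Here $\beta\in\mathcal B_2$ and $w=u_{\alpha_0}$. Put $x_k=u\delta_k$. Fix an integer $\ell\ge5$, and divide $[0,1]$ into *blocks*, each made of $\ell$ *cells* of length $h$. If necessary, lengthen all cells by a factor $1+O(h)$. The *core* of a block is obtained by deleting two cells at each end. Below, $o(1)$ refers to $n\to\infty$ with $\ell$ and $H$ fixed, and $O_H(1/\ell)$ has a constant depending on $H$ but not on $\ell$.

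The function $\bar\beta_k-g_k$ has bounded second derivative, and $u\sqrt{Nh^5}\to0$. Also, $\sigma_k$ varies by a factor $1+O(h)$ on a block. Consequently, on each block $B$,

$$x_k\ \text{ is within }\ o(1)\big(1+\sup\nolimits_B|x_k|\big)\ \text{ of a linear function.} \tag{A.4}$$

By Theorem 12.2.9 of [19], for every fixed $\ell'>0$,

$$P\Big(\max_{[0,\ell']}G_1>z\Big)\sim\ell'\mu(z),\qquad \mu(z)=\frac{\sqrt{\lambda_2}}{2\pi}e^{-z^2/2},\qquad z\to\infty. \tag{A.5}$$

This remains true, uniformly for diverging levels $z\le2u$, for $e(t)^TV(t)$ on an interval of length $\ell'h$, where $e(t)$ is a Lipschitz unit vector. Indeed, freezing $e(t)$ changes the process by $O(hu)$ unless $|V|$ exceeds $3u$ on the interval. By (A.1), the latter has probability $O(u^ph^9)$.

**Lemma 4.** *Let $S,S'\subset J'\subset J$ and $H\ge1$. Let $\mathcal R$ be a union of blocks on which $|x_k|\le H$ for all $k\in J'$. The probability that $C_S$ and all $A_k$, $k\in S'$, hold on the cores of $\mathcal R$ is*

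$$\exp\Big\{-\tau\int_{\mathcal R}\cosh(c_S^Tx_S)-\tau_0\sum_{k\in S'}\int_{\mathcal R}\cosh x_k\Big\}+O_H(1/\ell)+o(1).$$

*The same holds with $C_S$ and its term omitted. The probability that one of these events fails on the rest of $\mathcal R$ is $O_H(1/\ell)+o(1)$.*

**Proof.** By (A.4), each $x_k$, $k\in J'$, oscillates by at most $2H/\ell+o(1)$ on a cell of $\mathcal R$. For bounded $y$,

$$\mu(u_\alpha-y/u)=\{1+o(1)\}\,h\tau e^y/2 .$$

By (A.5), the upper and lower inequalities in $C_S$ therefore fail on a cell with probabilities

$$\{1+O_H(1/\ell)+o(1)\}\,\frac\tau2\int_{\rm cell}\exp(\pm c_S^Tx_S)\,dt .$$

The same applies to $A_k$, with $\tau_0$ and $x_k$. The deleted cells have total length at most $4/\ell$, which proves the last assertion.

We claim that any two of these failure events in one block occur together with probability $o(h)$. Freeze the directions and lower all levels to a common value $z=u+O(1/u)$.

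Suppose first that the two events have the same signed direction and belong to different cells. By (A.5), the probability of the union over all cells of the block is asymptotic to the sum of the probabilities. Each pairwise intersection thus has probability $o\{\mu(z)\}=o(h)$.

Suppose next that the signed directions $e,e'$ differ. Then $e^TG(s)+e'^TG(s')$ has variance $2+2e^Te'\varrho(s-s')$, which is at most a constant below 4. Its supremum must exceed $2z$. By the Borell–TIS inequality this has probability $o(h)$.

Hence the probability of some failure on a core is the sum of the individual probabilities plus $o(h)$. The cores are independent, and multiplying over them proves the lemma. □

*Upper bound.* Take smooth functions $y_k$ orthogonal to $\mathcal L_k$. Put $\beta_k=y_k/(u\sqrt{Nh})$ for $k\in J$, and let the other coefficients vanish. Then $\beta\in\mathcal B_2$ for large $n$. Moreover, $x_k$ converges uniformly to $y_k/(\sqrt{Nh}\,\sigma_k)$, which does not depend on $n$. Apply Lemma 4 with $\mathcal R=[0,1]$ and let $\ell\to\infty$. By inclusion–exclusion, (A.3) converges to the value of $\Psi$ at this limit.

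Such values approximate $\Psi(x)$ for every bounded measurable $x$. Indeed, $\Psi$ is unchanged when $x$ is multiplied by $\operatorname{sgn}\sin(2\pi mt)$. As $m\to\infty$, the projections of the corresponding $y_k$ on $\mathcal L_k$ tend to zero. We may then smooth the $y_k$ and subtract their projections, since $\Psi$ is uniformly $L^1$-continuous on uniformly bounded sets. Thus, for every $\kappa$,

$$\limsup_n\mathrm{CP}_n\le\Psi^*. \tag{A.6}$$

*Lower bound for $\kappa<1$.* Take any sequence in $\mathcal B_2$, and pass to a subsequence along which every $P(A_k)$ converges. Let $J'$ be the set of $k$ for which the limit is positive. Since $P(A_k)\le\Phi(w-\sup|\delta_k|)$, we have $\sup|\delta_k|\le u+O(1)$ for $k\in J'$.

For a block $B$, put $d_B=\max_{k\in J'}\sup_B|\delta_k|$, with $d_B=0$ if $J'$ is empty. Call $B$ *regular* if $ud_B\le H$. Fix $\kappa'\in(\kappa,1)$ with $\kappa'\ge1/2$, and put $\epsilon=(1-\kappa')/3$.

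Let $B$ be irregular. By (A.4), there are $k\in J'$ and a subinterval of $B$ of length $\epsilon\ell h$ on which $\delta_k$ has constant sign and $|\delta_k|\ge\kappa'd_B$. The level $w-\kappa'd_B$ tends to infinity uniformly in $B$. By (A.5), $A_k$ fails on $B$ with probability at least $c_0\ell\exp\{-(u-\kappa'd_B)^2/2\}$, where $c_0>0$ does not depend on $\ell$ or $H$.

Alternate blocks are independent, so

$$\sum_BP(A_k\text{ fails on }B)\le-2\log P(A_k).$$

The right side is bounded for $k\in J'$. Therefore, for large $n$,

$$\sum_{B\ \rm irregular}\ell\exp\{-(u-\kappa'd_B)^2/2\}\le C_0,$$

with $C_0$ independent of $\ell$ and $H$. For $\kappa''\in\{0,\kappa\}$ and irregular $B$,

$$(u-\kappa''d_B)^2-(u-\kappa'd_B)^2=(\kappa'-\kappa'')d_B\{2u-(\kappa'+\kappa'')d_B\}\ge(\kappa'-\kappa'')(1-\kappa')H .$$

Hence, for some $c_1>0$,

$$\sum_{B\ \rm irregular}\ell\exp\{-(u-\kappa''d_B)^2/2\}\le C_0e^{-c_1H}. \tag{A.7}$$

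Taking $\kappa''=0$ shows that the irregular blocks have total length $O(e^{-c_1H})$. For $S\subset J'$ we have $|c_S^T\delta_S|\le\kappa d_B$ on $B$. Taking $\kappa''=\kappa$ and using (A.5), we see that $C_S$ fails on the irregular blocks with probability $O(e^{-c_1H})$.

Let $F$ consist of $J\setminus J'$ together with those $k\in J'$ for which $A_k$ fails on an irregular block. This random set is independent of $V$ on the regular cores. Let $\tilde x_k=x_k$ on the regular blocks for $k\in J'$, and $\tilde x_k=0$ otherwise. Let $\Psi_F$ be (2.4) with $p_k$ replaced by 0 for $k\in F$. Conditioning on $F$ and applying Lemma 4 shows that (A.3) equals

$$E\Psi_F(\tilde x)+O(e^{-c_1H})+O_H(1/\ell)+o(1).$$

Now $\Psi_F(\tilde x)$ is the limit of $\Psi$ as the coordinates in $F$ are replaced by constants tending to infinity. Hence $\Psi_F(\tilde x)\ge\Psi^*$. Let $n\to\infty$, then $\ell\to\infty$, and then $H\to\infty$. Together with (A.6), this proves $\mathrm{CP}_n\to\Psi^*$.

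For the explicit bound, put $\mathcal A_k=\int\cosh x_k$. When $\kappa<1$, we have $\int\cosh(c_S^Tx_S)\le1+\sum_{k\in S}\mathcal A_k$. Using $1-e^{-y}\le y$,

$$1-\Psi(x)\le\tau\Big(1+\sum_{k\in J}\mathcal A_ke^{-\tau_0\mathcal A_k}\Big)\le\tau\Big(1+\frac{|J|}{e\,\tau_0}\Big).$$

*The case $\kappa>1$.* Choose $S$, $\epsilon>0$, signs $\varsigma_k$ and an interval on which $\sum_{k\in S}\varsigma_kc_{S,k}\ge1+2\epsilon$. For $k\in S$, let $x_k=H\varsigma_k$ on a subinterval of length $e^{-(1+\epsilon)H}$, and $x_k=0$ elsewhere. For $k\in J\setminus S$, let $x_k\equiv H$.

As $H\to\infty$, we have $p_k\to1-\alpha_0$ for $k\in S$ and $p_k\to0$ otherwise, while $\int\cosh(c_S^Tx_S)\to\infty$. Thus $\Psi^*\le1-(1-\alpha_0)^{|S|}$. If $|J|=1$, the same choice gives $\Psi^*\le\alpha_0(1-\alpha)$. Now apply (A.6).

For the matching lower bound when $|J|=1$, keep only the term $S=\emptyset$ in (A.3). Repeat the preceding argument with $\kappa'=1/2$ and $\kappa''=0$. Since $C_\emptyset$ involves no bias, no condition on $\kappa$ is needed. The term is at least $(1-e^{-\tau_0})e^{-\tau}=\alpha_0(1-\alpha)$, up to the same errors. □

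**Proof of Corollary 1.** Define $z\ge0$ by $\cosh z=\int\cosh x_2$. The map $\cosh z\mapsto\cosh\kappa z$ is concave, because its derivative $\kappa\sinh(\kappa z)/\sinh z$ is nonincreasing. Jensen's inequality gives $\int\cosh(c_{\{2\},2}x_2)\le\cosh\kappa z$. Equality holds when $x_2$ and $|c_{\{2\},2}|$ are constant. Substitute in (2.4). □

### A.2. Proof of Theorem 2

The following lemma needs no smoothness of the bias beyond continuity.

**Lemma 5.** *As $a\to\infty$, uniformly in $h$, $w$ and continuous $\delta_k$,*

$$P\Big(A_k\cap\Big\{\sup_{0\le t\le1}\big(|V(t)|+|\delta_k(t)|\big)>w+a\Big\}\Big)\to0 .$$

**Proof.** Divide $[0,1]$ into consecutive cells of length $h$, the last possibly shorter. Let $d_j$ be the maximum of $|\delta_k|$ on cell $j$, and put $y_j=w-d_j$. At a maximizing point, the inequality in $A_k$ fails with probability at least $1-\Phi(y_j)$. If some $y_j\le-a/2$, then $P(A_k)\le\Phi(-a/2)$ and we are done.

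Otherwise, put $D=\sum_j\{1-\Phi(y_j)\}$. Every third cell gives an independent family, so $P(A_k)\le e^{-D/3}$. By (A.1), the second event has probability at most

$$C\sum_j(1+y_j+a)^pe^{-(y_j+a)^2/2}\le\epsilon(a)D,$$

where

$$\epsilon(a)=C\sup_{y\ge-a/2}\frac{(1+y+a)^pe^{-(y+a)^2/2}}{1-\Phi(y)} .$$

For $y\le0$ the ratio is at most $2(1+a)^pe^{-a^2/8}$. For $y\ge0$ it is at most $C(1+y+a)^{p+1}e^{-ay-a^2/2}$. Thus $\epsilon(a)\to0$, and so $\sup_D\min\{e^{-D/3},\epsilon(a)D\}\to0$. □

The event in Lemma 5 is a difference of two events of the form $E_b(V)$. By Lemmas 2 and 3, with probability tending to one, either $\hat S=\emptyset$ or

$$|V_n(t)|+\max_{k\in\hat S}|\delta_k(t)|\le w+a_n/2\quad\text{for all }t. \tag{A.8}$$

Taking $v=0$ in (2.6) shows that $\omega_S\le1$. The triangle inequality gives $1\le|e_1-\sum v_ke_k|+\sum|v_k|$, so $\omega_S\ge1/2$. The same bounds hold for $\hat\omega_S$ once $\hat R$ is positive definite. In particular, $\sum|\hat v_k|\le\hat\omega_{\hat S}\le1$.

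By Lemma 3 and (A5), on (A.8) the centre of (2.7) differs from $\bar\beta_1$ by $\hat\sigma_1$ times

$$\Big(e_1-\sum_{k\in\hat S}\hat v_ke_k\Big)^TV_n-\sum_{k\in\hat S}\hat v_k\delta_k+o_P(1).$$

The vector in parentheses has norm at most $\hat\omega_{\hat S}+o_P(u^{-2})$. The display is therefore bounded in absolute value by

$$\hat\omega_{\hat S}\Big(|V_n|+\max_{k\in\hat S}|\delta_k|\Big)+o_P(1)\le\hat\omega_{\hat S}(w+a_n/2)+o_P(1).$$

So the probability that $\hat S\ne\emptyset$ and the band fails tends to zero. The full-model band fails with probability tending to $\alpha$, by Lemma 4 with $J'=\emptyset$. This proves (i).

The width formula in (ii) follows from (A5). If $R_{1k}\ne0$ for some $k\in S$, a small $v_k$ of the same sign makes both entries in (2.6) less than one. For a single index, the first entry is minimized at $v=r$. This solves (2.6) when $|r|\le\sqrt{1-r^2}$. Otherwise the minimum is at the point between 0 and $r$ where the two entries agree, namely $v=1/(2r)$.

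Finally, $\beta_k\in\mathcal L_k$ implies $\delta_k\equiv0$. Part (iii) then follows from Lemma 4 and monotonicity in $w$. □

### A.3. Proof of Theorem 3

We use the detection boundary of Ingster [15]; see also [11]. Put $u_M=\sqrt{2\log M}$, and let $\nu^*(b)=1/2-b^2$ for $0<b\le1/2$ and $\nu^*(b)=(1-b)^2$ for $1/2\le b<1$. If $0<\nu<\nu^*(b)$, then, in total variation,

$$\Big\|\big\{(1-M^{\nu-1})N(0,1)+M^{\nu-1}N(bu_M,1)\big\}^{\otimes M}-N(0,1)^{\otimes M}\Big\|\to0 . \tag{A.9}$$

*Reduction to a sequence model.* Write $r=R_{12}(t_0)$ and $c=|r|/\sqrt{1-r^2}$, and fix a small $\epsilon'>0$. Choose points $t_1,\dots,t_M$, spaced by $2h$, in a sufficiently short fixed subinterval of $I$ next to $t_0$. Then $M\asymp1/h$ and $u_M\sim u$. Consider

$$\beta(t)=\lambda_K^{-1}\sum_{j=1}^M\mu_jK\{(t-t_j)/h\},\qquad \mu_j\in\mathbb R^p .$$

We have $\bar\beta(t_j)=\mu_j$. If $\max_j|\mu_j|=O(u/\sqrt{Nh})$, then $\beta\in\mathcal B_1$ for large $n$, because $Nh^3/\log N\to\infty$.

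Given the times and covariates, the least squares estimates of the $\mu_j$ are independent, Gaussian and sufficient. By Lemma 1 with weight $K^2$, their covariance matrices are $\{1+o_P(1)\}\Omega(t_j)$, uniformly in $j$. With probability tending to one, they all dominate $\Omega^*=(1-\epsilon')\Omega(t_0)$. By adding noise, the data can therefore be generated from independent $N(\mu_j,\Omega^*)$ observations, up to an error $o(1)$ in total variation.

Restrict each $\mu_j$ to the span of the first two columns of $\Omega^*$. The first two coordinates of the observations are then sufficient, and $(\mu_{j1},\mu_{j2})$ remains unrestricted. Put

$$\theta_j=\frac{\mu_{j1}}{\{(1-r^2)\Omega^*_{11}\}^{1/2}},\qquad b_j=\pm\frac{\mu_{j2}}{(\Omega_{22}^*)^{1/2}} .$$

With a suitable common sign, a linear transformation gives independent observations

$$Z_j\sim N(b_j,1),\qquad Z_j'\sim N(\theta_j+cb_j,1).$$

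The band yields possibly randomized simultaneous intervals for the $\theta_j$.

*Priors.* Under the first prior, let the $b_j$ be independent, equal to $bu_M$ with probability $M^{\nu-1}$ and to 0 otherwise. Independently, let the $\theta_j+cb_j$ be i.i.d. $N(0,\Lambda)$, for a large fixed $\Lambda$. The second prior is the same with all $b_j=0$, so that $\beta_2\equiv0$. Both put mass tending to one on $\mathcal B_1$.

Under both priors, the $Z'_j$ have the same law and are independent of all $(b_j,Z_j)$. By (A.9), the two marginal laws of the data merge when $\nu<\nu^*(b)$. Put $\rho^2=\Lambda/(1+\Lambda)$. Given the data, the pairs $(b_j,\theta_j)$ are independent, and

$$\theta_j=\rho^2Z_j'-cb_j+\rho\zeta_j,$$

where $\zeta_j$ is standard normal and independent of $b_j$.

*Posterior coverage.* Fix $z\in(0,1)$ such that $0<\nu-(z-b)^2<1-z^2$. Choose positive numbers $y_0<\sqrt{1-z^2}$ and $y_1<\sqrt{\nu-(z-b)^2}$. Under the first prior, with probability tending to one, at least $M^{1-z^2-o(1)}$ indices satisfy $zu_M\le Z_j\le zu_M+1$. For each of them, the posterior odds of $b_j\ne0$ are

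$$M^{\nu-(z-b)^2-(1-z^2)+o(1)}\to0 .$$

Consider an interval of length less than $(cb+\rho y_0+\rho y_1)u_M$. Either its upper end is below $\rho^2Z_j'+\rho y_0u_M$, or its lower end is above $\rho^2Z_j'-(cb+\rho y_1)u_M$. In the first case, the possibility $b_j=0$ gives a posterior probability of missing $\theta_j$ of at least $M^{-y_0^2-o(1)}$. In the second, the possibility $b_j\ne0$ gives at least $M^{\nu-(z-b)^2-y_1^2-(1-z^2)-o(1)}$. Both exceed $M^{-(1-z^2)+\epsilon''}$ for some $\epsilon''>0$.

If all the intervals are this short, their joint posterior coverage is therefore at most $\exp(-M^{\epsilon''/2})$. By the assumed coverage, this event has probability at most $\alpha+o(1)$ under the first prior. By (A.9), the same is true under the second prior. Hence it is true for some $\beta\in\mathcal B_1$ with $\beta_2\equiv0$.

Taking $\Lambda$ large and $\nu,y_0,y_1$ close to their upper limits, we obtain any lower bound on the length, in units of $u_M$, that is less than

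$$\mathcal D(b,z)=cb+\sqrt{1-z^2}+\sqrt{\nu^*(b)-(z-b)^2}.$$

The second prior alone gives any lower bound less than 2. Indeed, for $y_0<1$, an interval of length less than $2\rho y_0u_M$ misses $\theta_j$ with posterior probability at least $M^{-y_0^2-o(1)}$, and there are $M$ such intervals.

*Choice of $b$ and $z$.* If $c^2\ge2$, take $b=1-c^{-2}$ and $z=(c^2-1)/(c^2+1)$. Then

$$\nu^*(b)-(z-b)^2=(1-z^2)/c^4,\qquad \mathcal D=c+1/c .$$

If $0<c^2\le2$, put $d=\sqrt{2+c^2}$, and take $b=c/(\sqrt2\,d)$ and $z=c/\{\sqrt2(d+1)\}$. Then $b\le1/2$ and

$$\nu^*(b)-(z-b)^2=(1-z^2)/d^2,\qquad \mathcal D=(d+1)/\sqrt2 .$$

In both cases the condition on $z$ holds for $\nu$ near $\nu^*(b)$. For $c=0$ the bound 2 suffices. Multiplying $\max(2,\mathcal D)$ by $\sqrt{1-r^2}/2$ gives $W_-(r)$. Taking $\epsilon'$ and the subinterval small proves the lower bound.

It remains to compare the constants. For $c\le1$ or $c^2\ge2$ they coincide. On $1\le c^2\le7-4\sqrt2$, the ratio $W/W_-$ equals $(c+1/c)/2$, which is increasing. On $7-4\sqrt2\le c^2\le2$, it equals $\sqrt2(\sqrt{2+c^2}-1)/c$, which is decreasing. Its maximum, at $c^2=7-4\sqrt2$, is less than $1.011$. □
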